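# The Exact Privacy Rate of Gaussian Process Posterior Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case privacy loss of a sample path drawn from a Gaussian process (GP) posterior, when all $n$ covariates and bounded responses are private. The Rényi differential privacy bound of Maciazek (2026) grows linearly in $n$. For a Matérn kernel of smoothness $\nu$ in dimension $d$, we show that the true order is decided by $s=\nu+d/2$. It is constant for $s\le1$, $n^{(4s-4)/(2s-1)}$ for $1<s<3/2$, $n/\log n$ for $s=3/2$, and $n$ for $s>3/2$. The upper bounds are explicit, and the lower bounds also match them in the ridge, the covariance scale and the Rényi order. For arbitrary bounded kernels we prove a two-sided bound that implies the earlier theorem and has the optimal leading constant under strong regularisation. As consequences we obtain the order of the $(\varepsilon,\delta)$ guarantee and the critical growth rate of the ridge above which privacy and consistency hold together.

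## 1 INTRODUCTION

A model fitted to personal data can reveal which records it was trained on. Differential privacy (DP) limits such inferences, usually through added noise. An analyst who publishes a posterior draw already publishes something random, so it is natural to ask how much protection the unmodified draw gives.

Maciazek (2026) studied this question for GP regression with private covariates and responses. The main theorem there bounds the Rényi-DP (RDP) parameter of a sample path by a covariance term plus a term involving the sensitivity of the posterior mean. For bounded responses this gives a loss of $\mathcal O(n)$. Among Matérn kernels with unrestricted covariates, a better order is obtained only for the exponential kernel on the line, and the lower bounds for these kernels do not grow with $n$. The true loss could therefore lie anywhere between $1$ and $n$. Sharper bounds for further kernels are left open in that paper. We close the gap for every Matérn kernel in every dimension.

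**Threat Model and Main Contributions.** The kernel and its hyperparameters are public. The adversary receives $L$ independent posterior paths and may know every record except one.

1. For every bounded kernel we prove a two-sided RDP bound whose upper half implies the main theorem of Maciazek (2026). Under strong regularisation it lowers the kernel-independent leading constant from $8/27$ to $1/8$, which is optimal (Theorem 3.1).
2. Our main result gives the exact order of the RDP parameter for all Matérn kernels, for the squared-exponential kernel, and for decreasing isotropic kernels in dimension at least three (Theorem 3.2 and Table 1). For $s<3/2$ it improves the earlier guarantee by a power of $n$.
3. We transfer these rates to $(\varepsilon,\delta)$-DP and find the critical exponent $\gamma_*\le1/6$ for a ridge $r\propto n^\gamma$. Privacy and consistency hold together for $\gamma_*<\gamma<1/2$, where the range $3/8<\gamma<1/2$ was known. Privacy fails for $\gamma<\gamma_*$.

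| Matérn parameters | Maciazek (2026) | Theorem 3.2 | $\gamma_*$ |
|---|---|---|---|
| $d=1,\ \nu\le\frac12$ | $\mathcal O(n)$; $\mathcal O(1)$ if $\nu=\frac12$ | $\Theta(1)$ | $0$ |
| $d=1,\ \frac12<\nu<1$ | $\mathcal O(n)$ | $\Theta(n^{2-1/\nu})$ | $\frac{2\nu-1}{8\nu-2}$ |
| $d=2,\ \nu<\frac12$ | $\mathcal O(n)$ | $\Theta(n^{4\nu/(1+2\nu)})$ | $\frac{\nu}{4\nu+1}$ |
| $(d,\nu)=(1,1)$ or $(2,\frac12)$ | $\mathcal O(n)$ | $\Theta(n/\log n)$ | $\frac16$ |
| all other $(d,\nu)$ | $\mathcal O(n)$ | $\Theta(n)$ | $\frac16$ |

*Table 1: RDP parameter of one path as $n\to\infty$ with all other parameters fixed, and the critical ridge exponent.*

**Prior Work.** Privacy of posterior draws was studied by Wang et al. (2015), Dimitrakakis et al. (2017) and Geumlek et al. (2017). Wang (2019) bounds the loss for a given ridge-regression dataset through leverage scores and residuals. Zhou and Liu (2026) express the divergence between neighbouring posteriors through exponential moments, with applications to parametric models including linear regression. To our knowledge, the worst-case rates for Matérn priors have not been determined before. The closest work is Maciazek (2026), from which we take the model, the covariance comparison and the rank-two treatment of the covariance term.

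Our upper bounds test an elliptic equation against a nonlinear function of its solution. For operators of order at most two this is the classical Stroock–Varopoulos argument (see de Pablo et al., 2012, and Cialdea and Maz'ya, 2021). We need a version for orders between two and three. We prove it in full as a tool and claim no priority for it. The value $s=3/2$ is also the known limit for truncation in the Sobolev space $H^s$ (Bourdaud and Meyer, 1991; Musina and Nazarov, 2017).

## 2 PROBLEM SETUP

Let $k$ be a positive semidefinite kernel on $\Omega_X\subset\mathbb R^d$ with $k(x,x)\le1$, and let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS). A dataset $D=(X,\boldsymbol y)$ consists of $n$ records $(x_i,y_i)\in\Omega_X\times[-M,M]$. Fix a ridge $r>0$ and a scale $\sigma>0$, and put
$$N:=n/r^2,\qquad w_X(x):=\big(K(X,X)+r^2I\big)^{-1}K(X,x).$$
The released path is drawn from $\Pi_D=\mathcal{GP}(\mu_D,\sigma^2k_D)$, where
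$$\mu_D(x)=w_X(x)^T\boldsymbol y,\qquad k_D(x,x')=k(x,x')-w_X(x)^TK(X,x').$$
We write $\|\cdot\|_D$ for the RKHS norm of $k_D$. Datasets are neighbours, $D\sim D'$, if $D=D_-\cup\{(x,y)\}$ and $D'=D_-\cup\{(x',y')\}$ for a common core $D_-$. The optimal RDP parameter of order $\alpha>1$ is
$$\varepsilon^*_\alpha:=\sup_{D\sim D'}\ \sup_{|X_T|<\infty}D_\alpha\big(\Pi_D(X_T)\,\|\,\Pi_{D'}(X_T)\big),$$
where $D_\alpha$ is the Rényi divergence and $\Pi_D(X_T)$ is the law of the path on the test set $X_T$.

Let
$$\tau:=r^{-2}\sup_{D_-,\,x}k_{D_-}(x,x)\le r^{-2},\qquad \Delta_n:=\sup_{D\sim D'}\|\mu_D-\mu_{D'}\|_{D_-}.$$
The main theorem of Maciazek (2026) states that, for $1<\alpha<1+1/\tau$,
$$\varepsilon_\alpha^*\le\psi_\alpha(\tau)+\frac{\alpha}{2\sigma^2}\,\frac{(1+\tau)\Delta_n^2}{1-(\alpha-1)\tau},\qquad \psi_\alpha(\tau):=-\frac{\log\big(1-\frac{\alpha(\alpha-1)\tau^2}{1+\tau}\big)}{2(\alpha-1)}.\tag{1}$$

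Our exact rates concern isotropic kernels $k(x,x')=\varphi(|x-x'|)$ with $\varphi(0)=1$, of the following types.

- **(K.1)** A Matérn-$\nu$ kernel of any lengthscale. Its spectral density is proportional to $(1+\ell^2|\xi|^2)^{-s}$ for some $\ell>0$, where $s=\nu+d/2$.
- **(K.2)** A squared-exponential kernel.
- **(K.3)** In dimension $d\ge3$, any kernel with $\varphi$ continuous and nonincreasing, and with $\varphi'$ continuous and negative on some interval $(0,t_0)$.

For (K.2) and (K.3) we set $s=2$. Only the fact that $s>3/2$ matters for these types.

## 3 SHARP RÉNYI-DP BOUNDS

Two quantities govern the loss. One measures the mean shift against the covariance of a released path. The other measures how far the posterior mean can leave the range of the responses.

**Definition 3.1.** The full-posterior sensitivity and the worst-case Lebesgue constant are
$$\Gamma_n:=\sup_{D\sim D'}\|\mu_D-\mu_{D'}\|_{D'},\qquad \Lambda_n:=\sup_{|X|=n}\ \sup_{x\in\Omega_X}\|w_X(x)\|_1 .$$
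In particular $\sup_{D,x}|\mu_D(x)|=M\Lambda_n$.

**Bounding $\Lambda_n$ from above.** Every kernel satisfies $\Lambda_n\le\sqrt N/2$. For the kernels (K.1)–(K.3), Proposition B.3 gives $\Lambda_n\le G_s(N)$, where
$$G_s(N):=\begin{cases}1,&s\le1,\\ N^{(2s-2)/(2s-1)},&1<s<3/2,\\ \sqrt{\pi N/\log(e+N)},&s=3/2,\\ \sqrt N/2,&s>3/2.\end{cases}$$
This bound does not depend on the lengthscale or the domain. The covariates may cluster or coincide.

**Bounding $\Gamma_n$ from below.** Suppose the covariates lie on two nearby parallel hyperplanes. Their responses can then suggest a steep slope, which the posterior extrapolates to a distant point. Proposition C.1 chooses the spacing so that the resulting sensitivity matches $G_s(N)$.

**Main RDP Bounds.** The first theorem applies to every kernel.

**Theorem 3.1.** For $1<\alpha<1+1/\tau$,
$$\frac{\alpha}{2\sigma^2}\,\frac{1+\tau}{1+\alpha\tau}\,\Gamma_n^2\ \le\ \varepsilon_\alpha^*\ \le\ \psi_\alpha(\tau)+\frac{\alpha}{2\sigma^2}\,\frac{\Gamma_n^2}{1-(\alpha-1)\tau},\tag{2}$$
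and
$$\Delta_n\le\Gamma_n\le\min\Big\{\sqrt{1+\tau}\,\Delta_n,\ \ \frac{2M}{r^2}(1+\Lambda_n),\ \ \frac{M}{r^2}\Big(2+\frac{\sqrt N}{2}\Big)\Big\}.\tag{3}$$
If $\alpha,\sigma,M$ are fixed and $r,N\to\infty$, the supremum over kernels and domains satisfies
$$\sup_k\varepsilon_\alpha^*=(1+o(1))\,\frac{\alpha M^2n}{8\sigma^2r^6}.\tag{4}$$

The first entry of the minimum in (3) recovers (1). The kernel-independent sensitivity estimates in Appendix B of Maciazek (2026), inserted in (1), give the constant $8/27$ in place of $1/8$.

**Theorem 3.2.** Let $k$ be of type (K.1), (K.2) or (K.3), and put
$$B_n:=\frac1{r^4}\Big[1+\frac{4M^2}{\sigma^2}\big(1+G_s(n/r^2)\big)^2\Big].$$

(a) For every domain, every $n\ge1$, all $r,\sigma,M>0$ and every $1<\alpha<1+r^2$,
$$\varepsilon_\alpha^*\le\frac{\alpha B_n}{2\,(1-(\alpha-1)/r^2)} .$$

(b) Suppose that $\Omega_X$ has an interior point, and fix $r_0>0$. There is $c=c(k,\Omega_X,r_0)>0$ such that, for the same parameters with $r\ge r_0$,
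$$\varepsilon_\alpha^*\ge c\,\alpha B_n .$$

Under the hypotheses of (b), we therefore have $c\,\alpha B_n\le\varepsilon_\alpha^*\le\alpha B_n$ whenever $1<\alpha\le1+r^2/2$.

Appendix A proves Theorem 3.1. Appendices B and C prove the two parts of Theorem 3.2. The main difficulty is the range $1<s\le3/2$. There the weights $w_X(x)$ can change sign, so no maximum principle is available, and RKHS norm estimates give only the order $\sqrt N$.

At a fixed ridge and scale, a Matérn kernel has a guarantee independent of $n$ exactly when $d=1$ and $\nu\le1/2$. The planar exponential kernel, used in the spatial experiments of Maciazek (2026), is a critical case. For it, the generic rate is too large by exactly a factor of order $\log n$.

## 4 PRIVACY ACCOUNTING AND A MATCHING ATTACK

A large Rényi divergence can be caused by rare events. Here it corresponds to a membership test that succeeds with high probability. Let $\varepsilon_L(\delta)$ be the least $\varepsilon$ for which releasing $L$ independent paths is $(\varepsilon,\delta)$-DP.

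**Corollary 1.** Under the hypotheses of Theorem 3.2(b), put $A:=LM^2(1+G_s(N))^2/(\sigma^2r^4)$. There is $c=c(k,\Omega_X,r_0)>0$ such that, for $0<\delta\le1/4$,
$$cA-\log2\ \le\ \varepsilon_L(\delta)\ \le\ LB_n+2\sqrt{LB_n\log(1/\delta)}+\frac{2\log(1/\delta)}{r^2}.$$
Moreover, some pair $D\sim D'$ can be distinguished with both error probabilities at most $\frac12e^{-cA}$, using two evaluations of each path.

The proof is in Appendix D. For fixed $\delta$ and $L$, the growth rates in Table 1 are therefore also those of $\varepsilon_L(\delta)$. No other accounting method can improve them.

## 5 PRIVACY VS. UTILITY

A growing ridge protects the data but biases the fit. Suppose the records are i.i.d., with covariate law $P_X$ and regression function $f_*$. We measure utility by the posterior risk
$$R_n:=\mathbb E_{f\sim\Pi_D}\|f-f_*\|^2_{L^2(P_X)} .$$
Define $\gamma_*=0$ for $s\le1$, $\gamma_*=(s-1)/(4s-3)$ for $1<s<3/2$, and $\gamma_*=1/6$ for $s\ge3/2$.

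**Corollary 2.** Let $k$ be of type (K.1) or (K.2), and let $\Omega_X$ be compact with an interior point. Fix $\sigma$, $M$ and $L$, and let $r\propto n^\gamma$.

(a) If $\gamma_*<\gamma<1/2$, then $\mathbb E R_n\to0$, and $\varepsilon_L(n^{-a})\to0$ for every $a>0$.

(b) If $0\le\gamma<\gamma_*$, then $\varepsilon_L(1/4)\to\infty$, and both errors of the test in Corollary 1 tend to zero.

The proof is also in Appendix D. The restriction $\gamma>3/8$ in Maciazek (2026) comes from the consistency theorem used there, and the generic RDP bound in that paper already vanishes for $\gamma>1/6$. We remove the restriction by a standard leave-one-out argument (see Zhang, 2003). The thresholds below $1/6$, and the failure of privacy below each threshold, come from our sharp rates.

## 6 DISCUSSION AND LIMITATIONS

The lower bounds use highly clustered covariates and an informed adversary, as DP permits. They do not describe the leakage of a typical dataset, and we report no experiments.

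The constants in Theorem 3.2 are not optimised. In particular, the logarithmic gain at $s=3/2$ is asymptotic, and at realistic sample sizes the last entry of (3) is smaller. For numerical accounting one should use (2) with the full minimum in (3). We do not determine the joint order as $r\to0$, or the behaviour of the loss for $\alpha$ near $1+r^2$.

**Conclusions.** The worst-case loss of Matérn posterior sampling changes order at $s=1$ and at $s=3/2$. Rough kernels in dimensions one and two are polynomially more private than previous bounds showed. For smoother kernels and in higher dimensions, linear growth at a fixed ridge and scale is unavoidable.

## References

Bourdaud, G. and Meyer, Y. (1991). Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.* 97.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR* 2.

Bucur, C. (2015). Some observations on the Green function for the ball in the fractional Laplace framework. arXiv:1502.06468.

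Cialdea, A. and Maz'ya, V. (2021). A survey of functional and $L^p$ dissipativity theory. arXiv:2111.02292.

de Pablo, A., Quirós, F., Rodríguez, A. and Vázquez, J. L. (2012). A general fractional porous medium equation. *Comm. Pure Appl. Math.* 65.

Dimitrakakis, C., Nelson, B., Zhang, Z., Mitrokotsa, A. and Rubinstein, B. (2017). Differential privacy for Bayesian inference through posterior sampling. *JMLR* 18.

Geumlek, J., Song, S. and Chaudhuri, K. (2017). Rényi differential privacy mechanisms for posterior sampling. *NeurIPS*.

Gil, M., Alajaji, F. and Linder, T. (2013). Rényi divergence measures for commonly used univariate continuous distributions. *Inform. Sci.* 249.

Hall, R., Rinaldo, A. and Wasserman, L. (2013). Differential privacy for functions and functional data. *JMLR* 14.

Maciazek, T. (2026). Differential privacy of Gaussian process posterior sampling. arXiv:2606.17995.

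Mironov, I. (2017). Rényi differential privacy. *IEEE CSF*.

Musina, R. and Nazarov, A. I. (2017). A note on truncations in fractional Sobolev spaces. arXiv:1701.04425.

Szegő, G. (1950). Über eine Verallgemeinerung des Dirichletschen Integrals. *Math. Z.* 52.

Wang, Y.-X. (2019). Per-instance differential privacy. *J. Privacy and Confidentiality* 9.

Wang, Y.-X., Fienberg, S. and Smola, A. (2015). Privacy for free: posterior sampling and stochastic gradient Monte Carlo. *ICML*.

Zhang, T. (2003). Leave-one-out bounds for kernel methods. *Neural Comput.* 15.

Zhou, R. and Liu, F. (2026). On inherent privacy of posterior sampling: a unified Rényi-divergence framework. arXiv:2610.19573.

---

# Supplementary Materials

## A PROOF OF THE GENERAL RDP BOUND

We begin with standard identities. The function $h=k_D(x,\cdot)$ satisfies
$$h=k(x,\cdot)-\sum_iw_ik(x_i,\cdot),\qquad h(x_i)=r^2w_i,\qquad w=w_X(x).\tag{5}$$
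It therefore represents evaluation at $x$ for the inner product
$$\langle f,g\rangle_D=\langle f,g\rangle_{\mathcal H}+r^{-2}\sum_if(x_i)g(x_i),\tag{6}$$
so (6) is the RKHS inner product of $k_D$. The mean $\mu_D$ minimises $\sum_i(y_i-g(x_i))^2+r^2\|g\|_{\mathcal H}^2$. Its normal equations are
$$\langle\mu_D,g\rangle_D=r^{-2}\sum_iy_ig(x_i),\qquad g\in\mathcal H.\tag{7}$$
With $v=k_{D_-}(x,x)$, Gaussian conditioning gives
$$\mu_D=\mu_{D_-}+\frac{y-\mu_{D_-}(x)}{r^2+v}\,k_{D_-}(x,\cdot),\qquad k_D=k_{D_-}-\frac{k_{D_-}(\cdot,x)\,k_{D_-}(x,\cdot)}{r^2+v}.\tag{8}$$
Finally, write $K=K(X,X)$. Since $\lambda/(\lambda+r^2)^2\le1/(4r^2)$ for $\lambda\ge0$,
$$\|\mu_D\|_{\mathcal H}^2=\boldsymbol y^TK(K+r^2I)^{-2}\boldsymbol y\le M^2N/4.\tag{9}$$
As $|\mu_D(x)|\le\|\mu_D\|_{\mathcal H}$, this also shows $\Lambda_n\le\sqrt N/2$.

**Proof of (3).** By (6), $\|g\|_{D'}^2=\|g\|_{D_-}^2+g(x')^2/r^2$. The reproducing property gives $g(x')^2\le r^2\tau\|g\|_{D_-}^2$. Hence $\Delta_n\le\Gamma_n\le\sqrt{1+\tau}\,\Delta_n$.

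Next subtract the equations (7) for $D$ and $D'$, in the spirit of the stability analysis of Bousquet and Elisseeff (2002). Using (6), we get
$$\langle\mu_D-\mu_{D'},g\rangle_{D'}=T(g):=r^{-2}\big[(y-\mu_D(x))\,g(x)-(y'-\mu_D(x'))\,g(x')\big].\tag{10}$$
Suppose $\|g\|_{D'}\le1$. Then $\sup|g|\le\|g\|_{\mathcal H}\le1$, so $|T(g)|\le2M(1+\Lambda_n)/r^2$.

The operators $k(x,\cdot)\otimes k(x,\cdot)$ and $k(x',\cdot)\otimes k(x',\cdot)$ on $\mathcal H$ both lie between $0$ and $I$. Their difference thus has norm at most one, which gives
$$|\mu_D(x)g(x)-\mu_D(x')g(x')|\le\|\mu_D\|_{\mathcal H}.$$
With (9), this yields $|T(g)|\le M(2+\sqrt N/2)/r^2$. Taking suprema over $g$ and over $D\sim D'$ proves (3). ∎

**Proof of (2).** The covariance part follows Maciazek (2026, Appendix A). The upper estimate of the mean part is close to the refined mean-term lemma in Appendix B of that paper.

Fix $X_T$. Let $C$, $K_D$ and $K_{D'}$ be the matrices of $k_{D_-}$, $k_D$ and $k_{D'}$ on $X_T$, and let $\boldsymbol c=k_{D_-}(X_T,x)$. Cauchy–Schwarz gives $\boldsymbol c\boldsymbol c^T\preceq vC$, and likewise for $x'$. By (8),
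$$(1+\tau)^{-1}C\preceq K_D\preceq C,\qquad (1+\tau)^{-1}C\preceq K_{D'}\preceq C.\tag{11}$$
For the same reason, the mean difference $\boldsymbol m=(\mu_D-\mu_{D'})(X_T)$ lies in the range of $C$. The two Gaussians therefore have the same affine support. We restrict all matrices to the range of $C$.

Put $W=K_{D'}^{-1/2}K_DK_{D'}^{-1/2}$ and $\boldsymbol z=K_{D'}^{-1/2}\boldsymbol m$. By (11), the eigenvalues $\lambda_j$ of $W$ lie in $[(1+\tau)^{-1},1+\tau]$. The Gaussian divergence formula (Gil et al., 2013) reads
$$D_\alpha=\sum_j\phi_\alpha(\lambda_j)+\frac{\alpha}{2\sigma^2}\,\boldsymbol z^T\big(\alpha I-(\alpha-1)W\big)^{-1}\boldsymbol z,$$
where
$$\phi_\alpha(\lambda)=-\frac{\log\lambda}2-\frac{\log(\alpha-(\alpha-1)\lambda)}{2(\alpha-1)},\qquad\phi_\alpha'(\lambda)=\frac{\alpha(\lambda-1)}{2\lambda(\alpha-(\alpha-1)\lambda)}.\tag{12}$$
Thus $\phi_\alpha$ decreases to $\phi_\alpha(1)=0$ and then increases.

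By (8), $K_D-K_{D'}$ is a difference of two positive semidefinite matrices of rank at most one. So at most one $\lambda_j$ lies on each side of $1$, and
$$0\le\sum_j\phi_\alpha(\lambda_j)\le\phi_\alpha(1+\tau)+\phi_\alpha\big((1+\tau)^{-1}\big)=\psi_\alpha(\tau).$$

The eigenvalues of $\alpha I-(\alpha-1)W$ lie between $1-(\alpha-1)\tau$ and $(1+\alpha\tau)/(1+\tau)$. Also, $|\boldsymbol z|$ is the $\|\cdot\|_{D'}$-norm of the projection of $\mu_D-\mu_{D'}$ onto the span of $\{k_{D'}(t,\cdot):t\in X_T\}$. It is at most $\|\mu_D-\mu_{D'}\|_{D'}$, and by (10) equality holds when $x,x'\in X_T$. Taking suprema gives both inequalities. ∎

**Proof of (4).** The inequality $-\log(1-u)\le u/(1-u)$ and the factorisation $1+\tau-\alpha(\alpha-1)\tau^2=(1+\alpha\tau)(1-(\alpha-1)\tau)$ give
$$\psi_\alpha(\tau)\le\frac{\alpha\tau^2}{2(1-(\alpha-1)\tau)}.\tag{13}$$
The upper bound in (4) follows from (2), (3), (13) and $\tau\le r^{-2}$.

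For the lower bound, take the linear kernel on the unit disc in $\mathbb R^2$. Let the core consist of $n-1$ copies of the point $(r/\sqrt{n-1},0)$, each with response $M$. This point lies in the disc for large $N$. Then
$$k_{D_-}(z,z')=\tfrac12z_1z_1'+z_2z_2',\qquad\mu_{D_-}(z)=az_1,\qquad a=\frac{M\sqrt{n-1}}{2r}.$$
Take $x=(1,1)/\sqrt2$, $x'=(1,-1)/\sqrt2$ and $y=y'=0$. By (8), $(\mu_D-\mu_{D'})(z)=-az_2/(r^2+3/4)$. Hence $\Gamma_n\ge\Delta_n\ge a/(r^2+3/4)$, and the left side of (2) completes the proof. ∎

## B UPPER BOUNDS FOR MATÉRN KERNELS

Write $|\partial|^\beta$ for the Fourier multiplier on $\mathbb R$ with symbol $|\xi|^\beta$. For $0<\beta<2$ there is a constant $c_\beta>0$, continuous in $\beta$, such that
$$|\partial|^\beta u(t)=c_\beta\int_0^\infty\frac{2u(t)-u(t+z)-u(t-z)}{z^{1+\beta}}\,dz.\tag{14}$$
Call $F\in C^\infty(\mathbb R)$ *admissible* if $F(0)=0$, $F'\ge0$, and $F',F'',F'''$ are bounded. All functions below are real.

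### B.1 An inequality on the line

**Lemma B.1.** Let $0<\beta\le1$, let $F$ be admissible, and let $h\in C_c^\infty(\mathbb R)$. Then
$$\int F(h)\,|\partial|^{2+\beta}h\,dx\ \ge\ \frac1{1+\beta}\int|h'|^{2+\beta}\,\big(|\partial|^\beta F'\big)(h)\,dx .$$

*Proof.* Both sides are continuous as $\beta\uparrow1$, by Plancherel's theorem and (14) respectively. We may therefore assume $\beta<1$. Put
$$\mathcal Lu(t)=\int\frac{u(t)-u(z)}{|t-z|^{1+\beta}}\,dz,$$
so that $|\partial|^\beta=c_\beta\mathcal L$. After one integration by parts, the claim becomes
$$(1+\beta)\int F'(h)\,h'\,\mathcal Lh'\,dx\ \ge\ \int|h'|^{2+\beta}(\mathcal LF')(h)\,dx.\tag{15}$$

*Step 1: reduction to piecewise linear functions.* For integrable $u$ of total variation $\mathrm{TV}(u)$,
$$\iint\frac{|u(t)-u(z)|}{|t-z|^{1+\beta}}\,dz\,dt\le\int\frac{\min\{2\|u\|_1,\ |z|\,\mathrm{TV}(u)\}}{|z|^{1+\beta}}\,dz.\tag{16}$$
Let $h_j$ be the piecewise linear interpolant of $h$ on the grid $\mathbb Z/j$. Then $h_j\to h$ and $h_j'\to h'$ in $L^\infty$, the supports stay bounded, and $\mathrm{TV}(h_j')\le\|h''\|_1$. By (16), $\mathcal Lh_j'\to\mathcal Lh'$ in $L^1$. So it suffices to prove (15) for continuous, compactly supported $h$ with finitely many linear pieces.

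*Step 2: reduction to one level.* Call $t\ne0$ regular if it is not the value of $h$ at a breakpoint. For regular $t$ define
$$\omega(t)=\sum_{h(x)=t}|h'(x)|^{1+\beta},\qquad J(t)=\sum_{h(x)=t}\operatorname{sgn}(h'(x))\,\mathcal Lh'(x).$$
Substitute $t=h(x)$ on each nonconstant piece. The left side of (15) becomes $(1+\beta)\int F'J$, and the right side becomes $\int\omega\,\mathcal LF'$.

The function $\omega$ is a compactly supported step function, and $F'$ is bounded and Lipschitz. Hence the double integrals defining $\int\omega\,\mathcal LF'$ and $\int F'\,\mathcal L\omega$ converge absolutely, the second by (16). Symmetrising in the two variables shows that they are equal. Since $F'\ge0$, it remains to prove
$$\mathcal L\omega(t)\le(1+\beta)J(t)\quad\text{for regular }t.\tag{17}$$

Fix such a $t$ and put $g=h-t$. If $g$ has no zeros, then $J(t)=\omega(t)=0$ and (17) is clear. Otherwise let $x_1<\dots<x_p$ be the zeros, and put $a_j=|g'(x_j)|>0$. The signs $\epsilon_j=\operatorname{sgn}g'(x_j)$ alternate. Define
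$$\zeta(x)=\sum_j\epsilon_j|x-x_j|^{-1-\beta}.$$
For small $\eta>0$, the function $\omega$ is constant on $[t-\eta,t+\eta]$. Also, $\{|g|\le\eta\}$ is the disjoint union of the intervals $I_j=[x_j-\eta/a_j,\,x_j+\eta/a_j]$, and $g$ is linear on each of them. With $E=\{|g|>\eta\}$, the definition of $\mathcal L$ gives
$$\begin{aligned}\mathcal L\omega(t)&=\frac2\beta\,\eta^{-\beta}\omega(t)-\int_E\frac{|g'|^{2+\beta}}{|g|^{1+\beta}}\,dx,\\ J(t)&=\frac2\beta\,\eta^{-\beta}\omega(t)-\int_Eg'\zeta\,dx+\mathcal O(\eta).\end{aligned}\tag{18}$$
The error term comes from omitting the intervals $I_i$, $i\ne j$, from the integral of $g'(x)|x-x_j|^{-1-\beta}$.

*Step 3: a differential inequality for $\zeta$.* Put $q=(2+\beta)/(1+\beta)$. We use Szegő's (1950) inequality: for a finite sequence $b_1\ge b_2\ge\dots\ge0$,
$$(b_1-b_2+b_3-\cdots)^q\le b_1^q-b_2^q+b_3^q-\cdots .$$
To check it, append a zero if needed and let $U=[b_2,b_1]\cup[b_4,b_3]\cup\cdots$. The right side is the integral of the increasing function $qu^{q-1}$ over $U$. The left side is its integral over $[0,|U|]$.

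Fix $x\in E$. Let $d_1<d_2<\cdots$ be the distances from $x$ to the zeros on its left, and put $S^-_a=d_1^{-a}-d_2^{-a}+\cdots\ge0$. Define $S_a^+$ in the same way from the zeros on its right. Empty sums are zero. The nearest zero on the left has $\epsilon_j=\operatorname{sgn}g(x)$, and the nearest on the right has the opposite sign. Therefore
$$\operatorname{sgn}(g)\,\zeta=S^-_{1+\beta}-S^+_{1+\beta},\qquad-\operatorname{sgn}(g)\,\zeta'=(1+\beta)\big(S^-_{2+\beta}+S^+_{2+\beta}\big).$$
Szegő's inequality gives $|\zeta|^q\le\max_\pm(S^\pm_{1+\beta})^q\le S^-_{2+\beta}+S^+_{2+\beta}$. Hence
$$(1+\beta)\,|g|\,|\zeta|^q\le-g\zeta'\quad\text{on }E.\tag{19}$$

*Step 4: integration.* We now argue as in the usual vector-field proof of Hardy's inequality. Young's inequality with exponents $2+\beta$ and $q$, followed by (19), gives
$$\frac{|g'|^{2+\beta}}{|g|^{1+\beta}}\ge(2+\beta)g'\zeta-(1+\beta)|g||\zeta|^q\ge(1+\beta)g'\zeta+(g\zeta)'.$$
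The product $g\zeta$ vanishes at $\pm\infty$. It equals $\eta^{-\beta}a_j^{1+\beta}+\mathcal O(\eta)$ at the right end of $I_j$, and $-\eta^{-\beta}a_j^{1+\beta}+\mathcal O(\eta)$ at the left end. Thus $\int_E(g\zeta)'=-2\eta^{-\beta}\omega(t)+\mathcal O(\eta)$. Substituting in (18),
$$\mathcal L\omega(t)\le\Big(\frac2\beta+2\Big)\eta^{-\beta}\omega(t)-(1+\beta)\int_Eg'\zeta\,dx+\mathcal O(\eta)=(1+\beta)J(t)+\mathcal O(\eta).$$
Letting $\eta\to0$ proves (17). ∎

### B.2 The Matérn operator and the regression weights

Let $\mathcal A_s$ be the Fourier multiplier on $\mathbb R^d$ with symbol $(1+|\xi|^2)^s$.

**Lemma B.2.** Let $0<s\le3/2$ and let $F$ be admissible. If $s>1$, assume also that $|\partial|^{2s-2}F'\ge0$ on $[-1,1]$. Then $\int F(h)\,\mathcal A_sh\ge0$ for every Schwartz function $h$ on $\mathbb R^d$ with $|h|\le1$.

*Proof.* Multiply $h$ by expanding smooth cutoffs with values in $[0,1]$. Both $F(h)$ and $\mathcal A_sh$ then converge in $L^2$, so we may assume $h\in C_c^\infty$.

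Let $p_t$ be the heat kernel. For $a\ge0$ and $0<b<1$, the multiplier $(a+|\xi|^2)^b$ maps $h$ to a positive multiple of $\int_0^\infty(h-e^{-at}p_t*h)\,t^{-1-b}dt$. The integral of $F(h)(h-e^{-at}p_t*h)$ equals
$$(1-e^{-at})\int hF(h)+\frac{e^{-at}}2\iint p_t(x-z)\big(h(x)-h(z)\big)\big(F(h(x))-F(h(z))\big)\,dx\,dz .$$
This is nonnegative because $F$ is nondecreasing and $F(0)=0$. So each multiplier $(a+|\xi|^2)^b$ gives a nonnegative pairing with $F(h)$. This proves the lemma for $s<1$, and for $s=1$ by continuity.

For $1<s\le3/2$, write
$$(1+|\xi|^2)^s=|\xi|^{2s}+s\int_0^1(a+|\xi|^2)^{s-1}da,\qquad|\xi|^{2s}=c_{d,s}\int_{S^{d-1}}|\theta\cdot\xi|^{2s}d\theta,$$
with $c_{d,s}>0$. The integral over $a$ has just been handled. The multiplier $|\theta\cdot\xi|^{2s}$ acts as $|\partial|^{2s}$ on each line parallel to $\theta$. Lemma B.1 with $\beta=2s-2$ shows that each line contributes a nonnegative amount. ∎

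We need two classical identities on $\mathbb R$, in the sense of distributions (Bucur, 2015, Theorems 2.3 and 3.1–3.3).

- For $0<\beta<1$, $|\partial|^\beta|t|^{\beta-1}$ is a positive multiple of $\delta_0$.
- The Green function $P_R(t)=\operatorname{arccosh}(R/|t|)\,\mathbf 1\{|t|<R\}$ satisfies $|\partial|P_R=\pi\delta_0$ on $(-R,R)$.

**Proposition B.3.** For the kernels (K.1)–(K.3), $\Lambda_n\le G_s(N)$.

*Proof.* For $s>3/2$ this follows from (9). So let $k$ be a Matérn kernel with $s\le3/2$, and rescale coordinates so that $\ell=1$. Fix $X$ and $x$, and regard the function $h$ in (5) as defined on all of $\mathbb R^d$. It is continuous and decays exponentially. Also $|h|\le1$, since $k_D$ is positive semidefinite with diagonal at most one. For some constant $c>0$,
$$\mathcal A_sh=c\Big(\delta_x-\sum_iw_i\delta_{x_i}\Big).$$

Let $F$ be odd and satisfy the hypotheses of Lemma B.2. Apply that lemma to the convolution of $h$ with a smooth, compactly supported probability density, and let the support shrink to the origin. The convolutions converge uniformly to $h$, so
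$$\sum_iw_iF(h(x_i))\le F(h(x))\le F(1).$$
Put $t_i=r^2|w_i|=|h(x_i)|\in[0,1]$. By (5),
$$r^{-2}\sum_it_iF(t_i)\le F(1),\qquad\|w\|_1=r^{-2}\sum_it_i.\tag{20}$$
The inequality is preserved under pointwise limits of $F$. Below, $\varrho_j$ are even smooth probability densities on $\mathbb R$ whose supports shrink to the origin.

*Case $s\le1$.* Take $F(t)=\tanh(jt)$ and let $j\to\infty$. This gives $\|w\|_1\le1$.

*Case $1<s<3/2$.* Let $\beta=2s-2$ and $F'=|t|^{\beta-1}*\varrho_j$. Then $F$ is admissible, and $|\partial|^\beta F'$ is a positive multiple of $\varrho_j$. In the limit $F(t)=t^\beta/\beta$ on $[0,1]$, so (20) gives $r^{-2}\sum_it_i^{1+\beta}\le1$. By Hölder's inequality,
$$\|w\|_1\le N^{\beta/(1+\beta)}=G_s(N).$$

*Case $s=3/2$.* Let $R>1$ and $F'=P_R*\varrho_j$. For large $j$ we have $|\partial|F'=\pi\varrho_j\ge0$ on $[-1,1]$. Let $j\to\infty$ and then $R\downarrow1$. On $[0,1]$ the limit satisfies
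$$F(t)=t\operatorname{arccosh}(1/t)+\arcsin t\ge t\log(e/t),\qquad F(1)=\pi/2.$$
Thus $r^{-2}\sum_it_i^2\log(e^2/t_i^2)\le\pi$. By Cauchy–Schwarz,
$$\|w\|_1^2\le\pi N\cdot\frac1n\sum_i\frac1{\log(e^2/t_i^2)},$$
where terms with $t_i=0$ are zero. The map $u\mapsto1/\log(e^2/u)$ is increasing and concave on $[0,1]$. By (6), $r^{-2}\sum_it_i^2\le\|h\|_D^2=h(x)\le1$, so the average of the $t_i^2$ is at most $\min\{1,1/N\}$. Jensen's inequality now gives
$$\|w\|_1^2\le\frac{\pi N}{\log(e^2\max\{1,N\})}\le\frac{\pi N}{\log(e+N)}.\qquad∎$$

**Proof of Theorem 3.2(a).** By (3) and Proposition B.3, $\Gamma_n\le2M(1+G_s(N))/r^2$. Insert this and (13) into (2), and use $\tau\le r^{-2}$. ∎

## C MATCHING LOWER BOUNDS

We assume the hypotheses of Theorem 3.2(b). The positive constants $c$ and $C$ depend only on $(k,\Omega_X,r_0)$ and may change from line to line.

For all three kernel types, $\varphi$ is nonincreasing and $\varphi'$ is continuous and negative on an interval $(0,t_0)$. After a translation, choose $R>0$ such that $\Omega_X$ contains the closed ball of radius $2R$ about the origin, $4R<t_0$, and $\varphi(4R)>0$. Write points as $(t,z)\in\mathbb R\times\mathbb R^{d-1}$, and fix the target $x=(2R,0)$.

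### C.1 Leakage through the mean

**Proposition C.1.** $\Delta_n\ge cM(1+G_s(N))/r^2$.

*Proof.* We construct a core design $X_-$ of size $n-1$ such that $w=w_{X_-}(x)$ and $v=k_{D_-}(x,x)$ satisfy
$$1+\|w\|_1\ge c\,(1+G_s(N)),\qquad v\ge c.\tag{21}$$
To bound $v$, we use $g=k(x,\cdot)-k(-x,\cdot)$. It has $g(x)=1-\varphi(4R)>0$ and $\|g\|_{\mathcal H}^2\le4$. The reproducing property and (6) give
$$v\ge\frac{g(x)^2}{4+r^{-2}\sum_{x_i\in X_-}g(x_i)^2}.\tag{22}$$

Let $N_0$ be a large constant. If $s\le1$ or $N\le N_0$, place the whole core at the origin. Then $g$ vanishes on the core and $G_s(N)\le C$, so (21) holds. Assume from now on that $s>1$ and $N>N_0$.

*Step 1: two parallel layers.* Put $\rho=G_s(N)/N$ and $m=\lfloor(n-1)/2\rfloor$. For large $N_0$ we have $\rho\le\min\{R,1/2\}$ and $N\rho^2\le\pi$. We also have $n\ge r_0^2N\ge3$, and hence $m\ge n/4$.

Take the $2m$ points $(\pm\rho,z_j)$, where $z_1,\dots,z_m$ have norm at most $R$ and will be chosen in Step 2. For $d=1$ there are no $z_j$, and each of $\pm\rho$ is repeated $m$ times. If $n-1$ is odd, add the origin. Let $K$ be the Gram matrix of this design and let $H=K+r^2I$.

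Reflection in the first coordinate permutes the design and commutes with $H$. The odd part of the vector $K(X_-,x)$ under this permutation is $\boldsymbol b=g(X_-)/2$. For $|t|\le R$ and $|z|\le R$, the derivative $\partial_tk(x,(t,z))$ lies between two positive constants. So the entry of $\boldsymbol b$ at $(\rho,z_j)$ lies in $[c\rho,C\rho]$, and the entry at $(-\rho,z_j)$ is its negative. Since $N\rho^2\le\pi$, inequality (22) gives $v\ge c$.

Let $\boldsymbol u$ have entries $\pm1/(2m)$ at $(\pm\rho,z_j)$, and $0$ at the origin if it is present. Even and odd vectors are orthogonal for $H^{-1}$. Together with Cauchy–Schwarz, this gives
$$\|w\|_1\|\boldsymbol b\|_\infty\ge w^T\boldsymbol b=\boldsymbol b^TH^{-1}\boldsymbol b\ge\frac{(\boldsymbol u^T\boldsymbol b)^2}{\boldsymbol u^TH\boldsymbol u}.$$
Consequently
$$\|w\|_1\ge\frac{c\rho}{\boldsymbol u^TK\boldsymbol u+r^2/(2m)}.\tag{23}$$

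*Step 2: the energy of the layers.* We claim that the $z_j$ can be chosen so that
$$\boldsymbol u^TK\boldsymbol u\le\frac1m+C\,e_s(\rho),\qquad e_s(\rho):=\begin{cases}\rho^{2s-1},&1<s<3/2,\\ \rho^2\log(1/\rho),&s=3/2,\\ \rho^2,&s>3/2.\end{cases}\tag{24}$$
It suffices to prove this in expectation for random $z_j$.

For (K.1) and (K.2), the spectral probability density satisfies $S(\xi)\le C(1+\xi_1^2)^{-s}$, where $\xi=(\xi_1,\xi')$. We have
$$\boldsymbol u^TK\boldsymbol u=\int\sin^2(\rho\xi_1)\,\Big|\frac1m\sum_je^{i\xi'\cdot z_j}\Big|^2S(\xi)\,d\xi.$$
Draw the $z_j$ independently and uniformly from the ball of radius $R$ in $\mathbb R^{d-1}$. Their characteristic function $\chi$ is square integrable, and the squared average has expectation at most $1/m+|\chi(\xi')|^2$. Hence
$$\mathbb E\,\boldsymbol u^TK\boldsymbol u\le\frac1m+C\int_{\mathbb R}\frac{\min\{1,\rho^2\xi_1^2\}}{(1+\xi_1^2)^s}\,d\xi_1.$$
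For $d=1$ the same bound holds directly. Splitting the integral at $|\xi_1|=1/\rho$ gives (24).

For (K.3), put $\Phi(t)=\varphi(\sqrt t)$. Then
$$\boldsymbol u^TK\boldsymbol u=\frac1{2m^2}\sum_{i,j}\big[\Phi(|z_i-z_j|^2)-\Phi(|z_i-z_j|^2+4\rho^2)\big].$$
The diagonal contributes at most $1/m$. Since $d\ge3$, we can draw the $z_j$ independently and uniformly from a two-dimensional disc of radius $R$. For $i\ne j$, the variable $|z_i-z_j|^2$ then has density at most $R^{-2}$. As $\Phi$ is nonincreasing and $|\Phi|\le1$, each off-diagonal bracket has expectation at most
$$R^{-2}\int_0^\infty\big[\Phi(t)-\Phi(t+4\rho^2)\big]dt\le8\rho^2/R^2.$$
This proves (24) for (K.3).

In all three ranges of $s$, the choice $\rho=G_s(N)/N$ gives $e_s(\rho)\le C/N$. Also $(1+r^2)/m\le C/N$, because $r\ge r_0$. By (23) and (24), $\|w\|_1\ge c\rho N=c\,G_s(N)$. This completes the proof of (21).

*Step 3: the neighbouring datasets.* Give the core the responses $M\operatorname{sgn}w_i$, so that $\mu_{D_-}(x)=M\|w\|_1$. The matrix $K(K+r^2I)^{-1}$ is a Euclidean contraction, so some core location $x'$ has $|\mu_{D_-}(x')|\le M$. If the core is empty, take any $x'$. Set
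$$D=D_-\cup\{(x,-M)\},\qquad D'=D_-\cup\{(x',\mu_{D_-}(x'))\}.$$
By (8), $\mu_{D'}=\mu_{D_-}$ and
$$\|\mu_D-\mu_{D'}\|_{D_-}=M(1+\|w\|_1)\frac{\sqrt v}{r^2+v}.$$
The claim follows from (21) and $r^2+v\le(1+r_0^{-2})r^2$. ∎

### C.2 Leakage through the covariance

The datasets in the next lemma are those of the covariance lower bound in Maciazek (2026).

**Lemma C.2.** For $1<\alpha<1+r^2$, one has $\varepsilon_\alpha^*\ge c\,\alpha/r^4$.

*Proof.* Set all responses to zero and place the core at the origin. Let $D$ add another point at the origin, and let $D'$ add the point $x$. Put $\kappa=\varphi(2R)\in(0,1)$ and $a=1-\kappa^2$.

Under the prior, $f(x)-\kappa f(0)$ is independent of $f(0)$. Its variance under $\Pi_D$ is therefore $\sigma^2a$. By (8), its variance under $\Pi_{D'}$ is $\sigma^2(a-a^2/(r^2+v))$, where $v\le1$. The ratio of the two variances is at least $1+u$, with $u=a/(1+r^2)\le1$.

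By (12), $\phi_\alpha'(\lambda)\ge\alpha(\lambda-1)/4$ on $[1,1+u]$. The data-processing inequality gives $\varepsilon_\alpha^*\ge\phi_\alpha(1+u)\ge\alpha u^2/8\ge c\,\alpha/r^4$. ∎

**Proof of Theorem 3.2(b).** Since $(\alpha-1)\tau<1$, we have $(1+\tau)/(1+\alpha\tau)\ge1/2$. By (2), (3) and Proposition C.1,
$$\varepsilon_\alpha^*\ge c\,\alpha M^2(1+G_s(N))^2/(\sigma^2r^4).$$
Averaging this bound with Lemma C.2 gives $\varepsilon_\alpha^*\ge c\,\alpha B_n$. ∎

## D PROOFS OF THE COROLLARIES

**Proof of Corollary 1.** For $1<\alpha\le1+r^2/2$, Theorem 3.2(a) gives $\varepsilon_\alpha^*\le\alpha B_n$. RDP parameters add over independent releases, and $(\alpha,\varepsilon)$-RDP implies $\big(\varepsilon+\frac{\log(1/\delta)}{\alpha-1},\delta\big)$-DP (Mironov, 2017). An $(\varepsilon,\delta)$ guarantee on all finite test sets extends to the cylinder $\sigma$-algebra of the paths (Hall et al., 2013, Proposition 6). The upper bound follows by taking
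$$\alpha-1=\min\Big\{r^2/2,\ \sqrt{\log(1/\delta)/(LB_n)}\Big\}.$$

For the attack, take the pair from Proposition C.1 and put $\Gamma=\|\mu_D-\mu_{D'}\|_{D'}$. Apply the two-point statistic $T$ from (10) to a released path. The result is Gaussian, and its means under $D$ and $D'$ differ by $\Gamma^2$. Its variance is $\sigma^2\Gamma^2$ under $D'$, and by (11) at most $(1+\tau)\sigma^2\Gamma^2$ under $D$.

Average the statistic over the $L$ paths and threshold halfway between the two means. Both error probabilities are at most
$$p:=\frac12\exp\Big(-\frac{L\Gamma^2}{8(1+\tau)\sigma^2}\Big)\le\frac12e^{-cA}.$$
An $(\varepsilon,\delta)$ guarantee requires $1-p\le e^\varepsilon p+\delta$. For $\delta\le1/4$ this gives $e^\varepsilon\ge1/(4p)\ge e^{cA}/2$. ∎

**Proof of Corollary 2.** Up to constants and a logarithmic factor, $1+G_s(N)$ grows as $N^\theta$. Here $\theta$ equals $0$, $(2s-2)/(2s-1)$ or $1/2$ in the three ranges that define $\gamma_*$, and in each range $\gamma_*=\theta/(2+2\theta)$. The exponent of $n$ in $(1+G_s(N))/r^2$ is therefore
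$$\theta(1-2\gamma)-2\gamma=(2+2\theta)(\gamma_*-\gamma).$$
If $\gamma>\gamma_*$, then $B_n$ and $r^{-2}$ decay polynomially. If $\gamma<\gamma_*$, then $A\to\infty$. Corollary 1 gives both privacy statements.

It remains to prove consistency for $0<\gamma<1/2$. In this range $r\to\infty$ and $\eta:=r^2/(n+1)\to0$. The risk decomposes as
$$R_n=\|\mu_D-f_*\|^2_{L^2(P_X)}+\sigma^2\int k_D(x,x)\,dP_X(x).$$
Let $D^+$ be $D$ with one more independent record $(x,y)$. By (8),
$$|y-\mu_D(x)|\le(1+r^{-2})\,|y-\mu_{D^+}(x)|,\qquad k_D(x,x)\le(1+r^{-2})\,k_{D^+}(x,x).$$
The $n+1$ records are exchangeable, and $\mu_{D^+}$ minimises the ridge objective. So for every fixed $g\in\mathcal H$,
$$\mathbb E(y-\mu_D(x))^2\le(1+r^{-2})^2\big[\mathbb E(y-g(x))^2+\eta\|g\|_{\mathcal H}^2\big].$$
Subtracting $\mathbb E(y-f_*(x))^2$ shows that
$$\limsup_{n\to\infty}\mathbb E\|\mu_D-f_*\|^2_{L^2(P_X)}\le\|g-f_*\|^2_{L^2(P_X)}.$$
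The right side can be made arbitrarily small, because Matérn and squared-exponential kernels are universal on compact sets.

For the variance term, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the Gram matrix of $D^+$, divided by $n+1$. For any $p$-dimensional subspace $V\subset\mathcal H$, the variational characterisation of eigenvalues gives
$$\frac1{n+1}\sum_ik_{D^+}(x_i,x_i)=\sum_j\frac{\eta\lambda_j}{\eta+\lambda_j}\le p\eta+\sum_{j>p}\lambda_j\le p\eta+\sup_{z\in\Omega_X}\operatorname{dist}\big(k(z,\cdot),V\big)^2.$$
The set $\{k(z,\cdot):z\in\Omega_X\}$ is compact in $\mathcal H$, so a suitable $V$ makes the last term arbitrarily small. Since $\eta\to0$, exchangeability gives $\mathbb E\,k_D(x,x)\to0$. Hence $\mathbb ER_n\to0$. ∎
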